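# The Price of Continuous Tuning in First-Order Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guille-Escuret, Goujaud, Girotti and Mitliagkas argue that the hyperparameters of a first-order algorithm should depend continuously on the objective, in the topology of their star norm. We determine what this requirement costs. Consider smooth strongly convex functions on $\mathbb R^4$ with condition number $\kappa$. Every continuous rule for the step size of gradient descent either fails to converge on some function, or is $\Omega(\kappa)$ times slower on some function than its best constant step. This holds even if the rule knows the entire objective. The bound is tight, and is attained by a rule that ignores the objective. For the heavy-ball method, with step size and momentum tuned jointly, we prove a loss of $\Omega(\sqrt\kappa)$. The main ingredient is a function on $\mathbb R^3$ on which gradient descent has a stable cycle with step $(2+\varepsilon)/L$, but converges globally, at a rate independent of $\kappa$, with a step of order $1/\mu$.

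## 1 Introduction

The step size of gradient descent (GD) is usually computed from a few constants attached to the objective. For a $\mu$-strongly convex and $L$-smooth function, the step $2/(\mu+L)$ gains a digit of accuracy every $O(\kappa)$ iterations, where $\kappa=L/\mu$. On a particular function, another step may do far better.

Guille-Escuret et al. [1] identify one cause of this gap. A perturbation that is small in their star norm barely moves the iterates, yet can change $\mu$ and $L$ arbitrarily. They conclude that tuning should be continuous in this norm. They then study condition numbers that are continuous, and that repair the tuning of GD and of the heavy-ball method (HB) on their examples. One may hope that a sufficiently refined continuous condition number would give a nearly optimal tuning on every function.

In this paper we show that no such condition number exists. We allow any continuous map from objectives to hyperparameters, with no limit on information or computation, and compare it with the best hyperparameters for each function.

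- For GD, the smallest possible worst-case ratio is $\Theta(\kappa)$ (Theorem 4.1).
- In high dimension, any rule that does substantially better must change the step by a factor $\Omega(\kappa)$ under arbitrarily small perturbations (Corollary 4.2).
- For HB, the ratio is $\Omega(\sqrt\kappa)$ (Theorem 4.3).

The obstruction is topological. The fast hyperparameters can be cut off from the conservative ones by hyperparameters that cycle. Section 5 presents such examples. All proofs are in the appendices.

## 2 Related Work

Two sequels to [1] study its continuous conditions in the worst case over a class. GD is exactly optimal under the lower restricted secant inequality and the upper error bound [2]. Optimal methods are also known for convex functions with a quadratic upper bound [3]. These results fix the conditions in advance. Our bounds cover all continuous tunings at once, and the benchmark is the best tuning of the individual function.

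Cycles are a standard certificate of non-convergence. Lessard, Recht and Packard [4] found one for HB, and systematic constructions appear in [5, 6]. The closest construction is that of Meng, Orvieto, Cao and De Sa [7]. They obtain cycles of GD on logistic regression at any prescribed fraction of the local stability threshold. We borrow their idea of closing a trajectory with a kick from a steep one-sided term. Our lower bound needs two further properties: the cycle must occur at a step of order $1/L$, and a step $\Omega(\kappa)$ times larger must converge quickly from every point.

We realize a prescribed orbit by smooth convex interpolation, in the spirit of Taylor, Hendrickx and Glineur [8]. Spiralling gradient flows of convex functions appear in [9, 10]. Topological obstructions to continuous selection were used for complexity lower bounds by Smale [11].

## 3 Setup and notation

Let $\mathcal S_d(\mu,L)$ be the set of $\mu$-strongly convex, $L$-smooth functions on $\mathbb R^d$ with minimum $f(0)=0$. We equip it with the distance induced by the star norm of [1],
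$$\|g\|_*=\sup_{x\ne0}\frac{\|\nabla g(x)\|}{\|x\|}.$$
For $\alpha>0$ and $\beta\in[0,1)$, HB is the recursion
$$x_{n+1}=x_n-\alpha\nabla f(x_n)+\beta(x_n-x_{n-1}),$$
and GD is the case $\beta=0$.

**Definition 3.1 (Rate and cost).** The rate is
$$r(f;\alpha,\beta)=\sup_{x_0,x_{-1}}\ \limsup_{n\to\infty}\|x_n\|^{1/n}.$$
The cost is $N(f;\alpha,\beta)=1/(1-r)$ if $r<1$, and $\infty$ otherwise.

Up to a constant factor, $N$ is the asymptotic number of iterations per digit, counted as at least one.

**Definition 3.2 (Tuning rule and price).** A GD rule is a map $\alpha:\mathcal S_d(\mu,L)\to(0,\infty)$. Its price is
$$\sup_{f\in\mathcal S_d(\mu,L)}\frac{N(f;\alpha(f),0)}{\inf_{\alpha'>0}N(f;\alpha',0)}.$$
An HB rule returns a pair $(\alpha,\beta)$. Its price is defined in the same way, with the infimum taken over all pairs.

The best restricted secant, error bound and quadratic growth constants are Lipschitz in the star norm. Any continuous formula in these constants is therefore a continuous rule.

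**Definition 3.3 (Stable cycle).** A stable cycle is a periodic orbit that avoids $0$ and whose period map is a contraction, in some norm, near one of its states. The state is $x_n$ for GD and $(x_n,x_{n-1})$ for HB.

We use two standard facts. First, a convex $C$-smooth function $H$ satisfies [12, Theorem 2.1.5]
$$H(P)\ge H(Q)+\langle\nabla H(Q),P-Q\rangle+\frac1{2C}\|\nabla H(P)-\nabla H(Q)\|^2.\tag{1}$$
Second, for a finite convex function $\psi$, the Moreau envelope $\psi_C(Z)=\min_Y\{\psi(Y)+\frac C2\|Z-Y\|^2\}$ is convex and $C$-smooth, and
$$\nabla\psi_C(Z)=g\iff g\in\partial\psi(Z-g/C).\tag{2}$$

## 4 Lower bounds for continuous tuning

### 4.1 Gradient descent

On quadratics, the optimal step $2/(\lambda_{\min}+\lambda_{\max})$ depends continuously on the function, so continuity costs nothing. On the full class, it costs as much as it possibly can.

**Theorem 4.1.** *There is an absolute constant $c>0$ such that, for all sufficiently large $\kappa=L/\mu$ and all $d\ge4$, every continuous GD rule on $\mathcal S_d(\mu,L)$ has price at least $c\kappa$. The constant rule $2/(\mu+L)$ has price at most $(\kappa+1)/2$.*

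Section 4.3 of [1] objects to smoothness and strong convexity because their discontinuities are unbounded. The next result shows that every competitive rule has large discontinuities too.

**Corollary 4.2.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $\kappa$ and all $d\ge d(\kappa)$. If a GD rule has price less than $c\kappa$, then there are $f,g\in\mathcal S_d(\mu,L)$ with $\|f-g\|_*$ arbitrarily small and $\alpha(f)\ge c\kappa\,\alpha(g)$.*

### 4.2 Heavy ball

With two hyperparameters, a continuous rule could try to avoid a bad step size by varying the momentum. This does not remove the obstruction.

**Theorem 4.3.** *There is an absolute constant $c>0$ such that, for all sufficiently large $\kappa$ and all $d\ge d(\kappa)$, every continuous HB rule on $\mathcal S_d(\mu,L)$ has price at least $c\sqrt\kappa$.*

These three results are deduced in Appendix A from the examples below.

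## 5 Separating examples

We normalize the fast step to $1$. The constant $\mu$ then stays fixed while $L$ grows.

**Theorem 5.1.** *For every $\varepsilon\in(0,1]$ there are $\mu,\rho,\alpha_0\in(0,1)$ and $K>0$ with the following property. For every $\alpha\in(0,\alpha_0]$ there is $f\in\mathcal S_3(\mu,L)$, with $L=(2+\varepsilon)/\alpha$, such that:*

1. *GD with step $1$ satisfies $\|x_n\|\le L^K\rho^n\|x_0\|$ for all $x_0$ and $n$;*
2. *GD with step $\alpha$ has a stable cycle.*

Both ends of this gap are sharp. Every step below $2/L$ converges, so $2+\varepsilon$ cannot be replaced by a number below $2$. No step above $2/\mu$ converges, so the fast step has the largest possible order.

For HB, the relevant time scale is
$$h(\alpha,\beta)=\min\Big\{\sqrt\alpha,\ \frac{\alpha}{1-\beta}\Big\}.$$

**Theorem 5.2.** *There are $\mu,\rho,h_1\in(0,1)$ and $C_1>4$ with the following property. Whenever $h=h(\alpha,\beta)\le h_1$, there is $f\in\mathcal S_3(\mu,C_1/h^2)$ with $r(f;1,0)\le\rho$ on which HB with parameters $(\alpha,\beta)$ has a stable cycle.*

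The examples have the form
$$f(u,y,w)=F(u,y)+\tfrac12w^2+S(u,w),$$
where $F$ is well conditioned and $S$ is a steep wall around a wedge containing the origin.

The function $F$ makes $y$ decay faster than $u$ under step $1$, but slower than $u$ under small steps. Large steps therefore leave the wall for good (Appendix B), whereas small steps are steered back to it (Appendix C).

For GD, the small-step orbit reaches the wall near the edge of the wedge. It bounces between the two faces with geometrically growing amplitude. This turns a displacement of order $\alpha$ into one of order $1$ and closes the cycle (Appendix D). For HB, a single kick suffices (Appendix E).

## 6 Discussion

The lower bounds only use continuity along one line segment of functions. They therefore hold for every norm, and they do not favour the classical constants over those of [1]. They are also consistent with the finite-horizon stability theorem of [1], which concerns fixed hyperparameters. Nearby functions have similar trajectories, but good hyperparameters cannot be selected continuously across the class.

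The loss for GD is already visible at moderate accuracy. Reducing the distance by a factor $\epsilon$ on the hard function takes $O(\log(\kappa/\epsilon))$ iterations with the fast step. It takes $\Omega(\kappa\log(1/\epsilon))$ iterations, from a suitable starting point, under any continuous rule that always converges.

The results have some limits. The constants are very large and have not been optimized. Only constant hyperparameters are covered, so line searches and schedules are not. For HB, the rate allows an arbitrary initial velocity, and we only locate the optimal price between $\Omega(\sqrt\kappa)$ and $O(\kappa)$.

## 7 Conclusion

Continuous condition numbers improve tuning on particular functions. Measured against the best step for each function, however, no continuous rule for GD improves on the constant rule by more than a constant factor in the worst case. The exact price for HB remains open.

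## Appendix A. Proofs of the lower bounds

Rescaling $f$ and $\alpha$ shows that only the ratio $\kappa$ matters. We therefore take $\mu$ from Theorem 5.1 (with $\varepsilon=1$) or from Theorem 5.2, and put $L=\kappa\mu$.

The rate on a direct sum of functions is the maximum of the individual rates. In particular, we can raise the dimension by adding coordinates of curvature $1$. For $f\in\mathcal S_d(\mu,L)$, define
$$f_\lambda(x,t)=f(x)+\tfrac\lambda2t^2,\qquad\lambda\in[1,L].$$
Then $f_\lambda\in\mathcal S_{d+1}(\mu,L)$ and $\|f_\lambda-f_{\lambda'}\|_*=|\lambda-\lambda'|$.

**Proof of Theorem 4.1.** Let $a=3/L$, and let $f$ be the function of Theorem 5.1 for the step $a$. Consider a continuous rule of finite price.

Step $a$ cycles on every $f_\lambda$, so $\alpha(f_\lambda)\ne a$ for all $\lambda$. Convergence of the last coordinate forces $\alpha(f_L)<2/L<a$. By continuity, $\alpha(f_1)<a$.

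The last coordinate now gives $N(f_1;\alpha(f_1),0)\ge1/a$, whereas $N(f_1;1,0)\le1/(1-\rho)$. The price is therefore at least $(1-\rho)\mu\kappa/3$.

For the upper bound, step $2/(\mu+L)$ has rate at most $(\kappa-1)/(\kappa+1)$ [12, Theorem 2.1.15], and every cost is at least $1$. ∎

**Lemma A.1.** *Let $\Gamma$ be a compact set of parameters of GD, or of HB. Suppose that each point of $\Gamma$ has a stable cycle on some $g\in\mathcal S_3(\mu,L)$ with $r(g;1,0)\le\rho$. Then there are $d$ and $f\in\mathcal S_d(\mu,L)$ with $r(f;1,0)\le\rho$ and with infinite cost at every point of $\Gamma$.*

*Proof.* The period map of a stable cycle sends a small closed ball, not containing $0$, into its interior. This remains true for nearby parameters, which therefore have infinite cost. Cover $\Gamma$ by finitely many such neighbourhoods and take the direct sum of the corresponding functions. ∎

**Proof of Corollary 4.2.** Apply Lemma A.1 and Theorem 5.1 to $\Gamma=[a,\alpha_0]$, where $a=3/L$. Consider a rule of price less than $(1-\rho)/a$.

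As above, $\alpha(f_\lambda)\notin\Gamma$ for all $\lambda$, and $\alpha(f_L)<a$. The bound on the price forces $\alpha(f_1)>\alpha_0$. Thus $[1,L]$ is partitioned into two nonempty sets, on which the step is respectively below $a$ and above $\alpha_0$. These sets contain arbitrarily close points, and $\alpha_0/a=\alpha_0\mu\kappa/3$. ∎

**Proof of Theorem 4.3.** Put $h_0=\sqrt{C_1/L}$. Apply Lemma A.1 and Theorem 5.2 to the compact set
$$\Gamma=\{(\alpha,\beta):\ h(\alpha,\beta)=h_0,\ \ 0\le\beta\le1-L^{-2}\}.$$
Consider a continuous rule. We may assume that its price is at most $\sqrt L$. Its cost on each $f_\lambda$ is then at most $\sqrt L(\kappa+1)/2$, which is less than $L^2$ for large $L$.

The characteristic roots of the last coordinate have product $\beta$, so the rate is at least $\sqrt\beta\ge\beta$. Hence the rule chooses $\beta<1-L^{-2}$ on every $f_\lambda$. Since it avoids $\Gamma$, it never chooses $h=h_0$.

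At $\lambda=L$, convergence requires $\alpha L<2(1+\beta)$, so $h<2/\sqrt L<h_0$. By continuity, $h<h_0$ at $\lambda=1$. There, the characteristic roots are $1-s$, where
$$s^2-(1-\beta+\alpha)s+\alpha=0.$$
The two values of $s$ have product $\alpha$ and sum at least $1-\beta$. One of them therefore satisfies $|s|\le\min\{\sqrt\alpha,\,2\alpha/(1-\beta)\}\le2h$. The cost of the rule on $f_1$ is at least $1/(2h_0)$, and its price is at least $(1-\rho)/(2h_0)=\Omega(\sqrt\kappa)$. ∎

## Appendix B. Convergence of the large step

### B.1 Constants and base function

Fix $\varepsilon\in(0,1]$, and put $C=2+\varepsilon/2$ and $R=C/2$. For a small angle $\varphi$, define $C_0$ and $\Delta$ by
$$\frac1{C_0}=\frac{\cos^2\varphi}{R+1}-\frac{\sin^2\varphi}{R-1},\qquad\Delta=\frac1{2C_0}-\frac1{2C}.$$
As $\varphi\to0$, we have $C_0\to R+1\in(2,C)$. Fix $\varphi\in(0,\pi/8)$ such that
$$2<C_0<C,\qquad\Big(\frac1{R-1}+\frac1C\Big)\sin\varphi<\frac{\sqrt\Delta}2.\tag{3}$$
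Put $\theta=\tan\varphi$, $\gamma=\theta^2/2<1/10$ and $q=1-\gamma$.

For a large number $\ell\ge3$, set
$$\nu=\frac1\ell,\qquad B=e^\ell,\qquad\sigma=\ell^2+3\ell,\qquad\log\Lambda=\frac{\ell^2}{1/\gamma-2/3}.$$
Note that $\log(1/q)\le\gamma+\gamma^2/(2q)<(1/\gamma-2/3)^{-1}$. We can therefore fix $\ell$ so large that $\Lambda>4B/\nu$ and
$$\log\Lambda>(\sigma+1)\log(1/q),\tag{4}$$
$$(\ell-\log3)(\ell-\tfrac12)-\ell>\Big(\frac1\gamma-\frac34\Big)\log\Lambda.\tag{5}$$

Define $U:\mathbb R\to\mathbb R$, with $U(0)=0$, through its derivative. For $y\le0$, let $U'(y)=y$. On $[\nu/2,\Lambda\nu/2]$, let $U'$ be the piecewise linear function through the points
$$(\tfrac\nu2,\tfrac\nu2),\quad(1,\nu),\quad(B,\nu B),\quad(2B,2B),\quad(\tfrac{\Lambda\nu}2,\tfrac{\Lambda\nu}2).$$
Extend it to all $y>0$ by $U'(\Lambda y)=\Lambda U'(y)$.

All slopes of $U'$ lie in $[\nu/2,2]$, and $U'(y)\le y$ everywhere. The map $T(y)=y-U'(y)$ is $1$-Lipschitz and satisfies $0\le T(y)\le|y|$. It vanishes outside the intervals $I_k=\Lambda^k[\nu/2,2B]$, $k\in\mathbb Z$.

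**Lemma B.1.** *There are $q_0\in(0,q)$, $M\ge1$ and an $M$-Lipschitz function $\chi$ such that $|y|\le\chi(y)\le M|y|$ and $\chi(T(y))\le q_0\chi(y)$.*

*Proof.* Integrating over the three linear pieces gives $\int_{I_k}dt/U'(t)\le2\ell+\ell^2+\ell=\sigma$. If $y$ and $T(y)$ both lie in $I_k$, then $\int_{T(y)}^y dt/U'(t)\ge1$, because $U'$ is increasing. So an orbit of $T$ has at most $\sigma+1$ points in each $I_k$.

If $T^n(y)\ne0$, the first $n$ points of the orbit lie in at least $n/(\sigma+1)$ distinct intervals. It follows that
$$|T^n(y)|\le\Lambda^{2-n/(\sigma+1)}|y|.$$
By (4), there are $q_0<q$ and $n_0\ge1$ such that $|T^{n_0}(y)|\le q_0^{n_0}|y|$ for all $y$. Take $\chi(y)=\sum_{j=0}^{n_0-1}q_0^{-j}|T^j(y)|$. ∎

Put $\mu=\frac12\min\{\gamma,\nu/2\}$. Fix $\eta_0>0$ such that
$$2\eta_0\le\mu,\qquad q_0+2M\eta_0\le q-2\eta_0,\tag{6}$$
and put $\rho=q+2\eta_0<1$. For $\eta\in[0,\eta_0]$, the base function is
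$$F(u,y)=\frac\gamma2u^2+U(y)+\frac\eta2(u-y)|u-y|.$$
The last term has gradient $\eta|u-y|(1,-1)$, which is $2\eta$-Lipschitz. Hence $F\in\mathcal S_2(\mu,3)$.

### B.2 Adding a wall

A *wall* with constants $L_S,G,b>0$ is a convex $L_S$-smooth function $S(u,w)$ such that
$$\theta|\partial_wS|\le-\partial_uS\le G\ \text{ everywhere},\qquad S=0\ \text{ on }\{|w|\le\theta(u+b)\}.$$

**Lemma B.2.** *Let $S$ be a wall, $\eta\in[0,\eta_0]$ and $f=F+\frac12w^2+S$. Then $f\in\mathcal S_3(\mu,L_S+3)$, and GD with step $1$ satisfies*
$$\|x_n\|\le A^{K_0}\rho^n\|x_0\|,\qquad A=2+L_S+G+1/b,$$
*where $K_0$ depends only on $\varepsilon$.*

*Proof.* The first claim holds because $S$ is convex and vanishes near $0$. Put $p_n=-\partial_uS(u_n,w_n)\in[0,G]$. The iteration satisfies
$$u_{n+1}=qu_n-\eta|u_n-y_n|+p_n,\qquad y_{n+1}=T(y_n)+\eta|u_n-y_n|,\qquad\theta|w_{n+1}|\le p_n.$$
Let $\Omega=\{u\ge\chi(y)\}$. In $\Omega$ we have $|u_n-y_n|\le2u_n$, so
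$$u_{n+1}\ge(q-2\eta_0)u_n+p_n,\qquad\chi(y_{n+1})\le(q_0+2M\eta_0)u_n.\tag{7}$$
By (6), $\Omega$ is invariant. Let $n_1\le\infty$ be the first time in $\Omega$.

*Before $n_1$.* Outside $\Omega$, the quantity $V_n=\max\{\chi(y_n),-u_n\}$ bounds both $|u_n|$ and $|y_n|$. The recursion gives $-u_{n+1}\le\rho V_n$ and $\chi(y_{n+1})\le qV_n$. Hence $V_n\le M\rho^n\|x_0\|$ for $n<n_1$.

For $1\le n<n_1$, we also have $\theta|w_n|\le p_{n-1}\le V_n+\rho V_{n-1}$. Thus $\|x_n\|=O(\rho^n\|x_0\|)$ for $n<n_1$. The step into $\Omega$ multiplies the norm by at most $L_S+4$.

*After $n_1$.* Suppose that $n\ge n_1$ and $p_{n+1}>0$. Then $(u_{n+1},w_{n+1})$ lies outside the wedge on which $S$ vanishes, so
$$G\ge p_n\ge\theta|w_{n+1}|>\theta^2(u_{n+1}+b)>0.$$
In particular $p_n>0$. The times $n\ge n_1$ with $p_n>0$ therefore form an initial interval $[n_1,n_2)$. Combining the last display with (7) gives, for $n_1\le n<n_2-1$,
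$$(1-2\gamma)u_{n+1}\ge(1-\tfrac32\gamma)u_n+\theta^2b,\qquad u_{n+1}\le G/\theta^2.$$
So $u_n$ grows geometrically between $\theta^2b$ and $G/\theta^2$, and $n_2-n_1=O(\log A)$.

If $n_2>n_1$, then $\|x_{n_1}\|\ge\theta b$, so every $p_n$ is at most $G\|x_{n_1}\|/(\theta b)$. For all $n>n_1$,
$$|y_n|\le u_n\le qu_{n-1}+p_{n-1},\qquad|w_n|\le p_{n-1}/\theta.$$
Since $p_n=0$ from time $n_2$ on, we get $\|x_n\|\le A^{O(1)}q^{n-n_1}\|x_{n_1}\|$. Combining the two phases proves the lemma. ∎

## Appendix C. A closed orbit in continuous time

In this appendix $x=(u,y)$. From now on, $\hat u$ denotes the unit vector along the $u$-axis.

Put $m=\alpha/(1-\beta)^2$. When $m\le1$, we have $h=\alpha/(1-\beta)=m(1-\beta)$. With $z_n=(x_n-\beta x_{n-1})/(1-\beta)$, HB on $F$ becomes
$$z_{n+1}=z_n-h\nabla F(x_n),\qquad x_{n+1}=\beta x_n+(1-\beta)z_{n+1}.\tag{8}$$
Its limit as $h\to0$ is
$$\dot z=-\nabla F(x),\qquad m\dot x=z-x.\tag{9}$$
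Equivalently, $m\ddot x+\dot x+\nabla F(x)=0$. For $m=0$, we read (9) as the gradient flow, with $x=z$.

**Lemma C.1.** *There is $c>0$ such that, for $m\le0.26$ and $h\le0.01$, the map (8) is a $(1-ch)$-contraction in the norm $(\|z\|^2+\|z-x\|^2)^{1/2}$. The flow (9) is exponentially contracting for $0\le m\le1/4$.*

*Proof.* Let $x,z,g$ denote the differences between two states and between their gradients. Put $e=z-x$, and write $^+$ for the next iterate. Since $e^+=\beta e+(1-\beta)(-\beta mg)$, convexity of the squared norm gives
$$\|e^+\|^2\le\|e\|^2-\frac hm\|e\|^2+hm\|g\|^2.$$
By Young's inequality,
$$\|z^+\|^2\le\|z\|^2-2h\langle g,x\rangle+\frac{2h}{3m}\|e\|^2+\Big(\frac{3hm}2+h^2\Big)\|g\|^2.$$
Inequality (1) gives $\|g\|^2\le3\langle g,x\rangle$, and $3(5m/2+h)\le1.98$. The squared norm thus decreases by at least $h\big(0.02\,\mu\|x\|^2+\|e\|^2/(3m)\big)$, which proves the first claim.

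For $m>0$, the second claim follows by letting $h\to0$. For $m=0$, it follows from strong convexity. ∎

**Lemma C.2.** *Let $m\in[0,1/4]$ and $\eta=\eta_0$. Start (9) from $z=\hat u$, with $x=0$ if $m>0$. Then $u(t)<0$ at some time.*

*Proof.* For $\lambda\in(0,1]$, let $s_\lambda$ be the smallest solution of $s-ms^2=\lambda$. Then $ms_\lambda\le1/2$, and
$$\frac1\lambda-2m\le\frac1{s_\lambda}\le\frac1\lambda-m.\tag{10}$$
For a function $v(t)$, put $\xi_\lambda[v]=m\dot v+(1-ms_\lambda)v$. This satisfies
$$\Big(\frac d{dt}+s_\lambda\Big)\xi_\lambda[v]=m\ddot v+\dot v+\lambda v.\tag{11}$$

*The coordinate $y$ decays slowly.* Since $U'(y)\le y$, the function $\zeta=\dot y+s_1y$ satisfies
$$m\dot\zeta+(1-ms_1)\zeta=m\ddot y+\dot y+y\ge\eta|u-y|.$$
The initial conditions give $\zeta\ge0$, with strict inequality for small $t>0$. So $e^{s_1t}y$ is nondecreasing, and positive for $t>0$.

Consider a passage of $y$ from $\Lambda^{k+1}$ to its next visit to $\Lambda^k$. Split it at the last time at which $y=\Lambda^kB$. The first part lasts at least $(\log\Lambda-\ell)/s_1$.

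On the second part, $U'(y)=\nu y$, so $e^{s_\nu t}\xi_\nu[y]$ is nondecreasing by (11). At its start, $\xi_\nu[y]\ge(1-ms_1-ms_\nu)y\ge y/3$. At its end, $\dot y\le0$, so $\xi_\nu[y]\le y$. The second part therefore lasts at least $(\ell-\log3)/s_\nu$.

By (5) and (10), the sum of these two lower bounds is a constant strictly larger than $(\log\Lambda)/s_\gamma$. Hence $e^{s_\gamma t}y(t)\to\infty$.

*The coordinate $u$ changes sign.* Suppose that $u\ge0$ forever, and put $v=e^{s_\gamma t}u$. By (11),
$$\frac d{dt}\big(m\dot v+(1-2ms_\gamma)v\big)=-\eta\,|v-e^{s_\gamma t}y|.$$
The bracket is nonincreasing and $1-2ms_\gamma>0$, so $v$ is bounded. The right side then tends to $-\infty$, and so does the bracket. This is incompatible with $v\ge0$. ∎

**Lemma C.3.** *For each $m\in[0,1/4]$ there are $\eta\in(0,\eta_0]$, $\tau>0$ and a solution of (9) on $[0,\tau]$ with $z(0)=z(\tau)+\hat u$ and $u(\tau)<0$, such that:*

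- *if $m=0$, then $\dot u<0$ on $[0,\tau]$;*
- *if $m>0$, then $x(0)=x(\tau)$, $\dot u(0)>0>\dot u(\tau)$, and $u>u(\tau)$ on $(0,\tau)$.*

*Proof.* Add $\hat u$ to $z$ once every $\tau$ units of time. By Lemma C.1, there is a unique periodic solution, and it depends continuously on $\eta$ in $C^1[0,\tau]$.

As $\tau\to\infty$, its initial state tends to that of Lemma C.2. Fix $\tau$ such that $\min u<0$ for $\eta=\eta_0$.

For $\eta=0$, the function $u$ is a sum of shifted impulse responses of $m\ddot u+\dot u+\gamma u=0$. These responses are positive at positive times because $4m\gamma<1$. So $\min u>0$ in this case.

Let $\eta_*>0$ be the infimum of the values of $\eta$ for which $\min u<0$. At $\eta_*$ we have $\min u=0$.

If $m=0$, the trajectory avoids the equilibrium $0$, so $\dot u=-\gamma u-\eta_*|u-y|<0$ throughout.

If $m>0$, then $m\ddot u+\dot u\le0$, so $u$ is a concave function of the increasing variable $-e^{-t/m}$. It has equal endpoint values. It is not constant, because $\dot u(0)-\dot u(\tau)=1/m$. The properties in the second item follow.

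In both cases, these properties persist for $\eta$ near $\eta_*$, and they imply $\min u=u(\tau)$. Choose such an $\eta$ with $\min u<0$. ∎

## Appendix D. Proof of Theorem 5.1

Let $W=\{(u,w):|w|\le\theta u\}$. We first construct a sequence of bounces that starts arbitrarily close to the apex of $W$ and ends on its axis.

**Lemma D.1.** *There are a convex $C_0$-smooth function $H\ge0$ on $\mathbb R^2$, vanishing on $W$, and points $(P_j)_{j\le0}$ with the following properties. Put $v_j=\nabla H(P_j)$.*

1. *$P_0=\hat u$ and $v_0=0$.*
2. *For $j<0$, $P_{j+1}=P_j-v_j$ and $v_j=k_j(-\sin\varphi,\pm\cos\varphi)$ with $k_j>0$.*
3. *There is $j_0<0$ such that, for $j\le j_0$, the number $k_j$ is a constant multiple of $R^j$ and $P_j=k_j\big(\frac{\sin\varphi}{R-1},\pm\frac{\cos\varphi}{R+1}\big)$.*

*Proof.* Let $H$ be the Moreau envelope, with constant $C_0$, of the distance to $W$. Put $\Phi(P)=P-\nabla H(P)$. A point $P=(u,w)\notin W$ with $u>0$ lies at distance $s=|w|\cos\varphi-u\sin\varphi$ from $W$, and
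$$\nabla H(P)=\min\{C_0s,1\}\,\big(-\sin\varphi,\ \operatorname{sign}(w)\cos\varphi\big).$$

Suppose that $u\ge u_0>0$ and $C_0s<\min\{1,\theta u_0\}$. Then $\Phi$ preserves the sign of $w$ and changes $s$ into $(1-C_0)s<0$. So $\Phi(P)\in W$.

It follows that every orbit starting with $u>0$ reaches $W$, where it stops. Indeed, $|w|$ stays bounded along the orbit. If the orbit stayed outside $W$, the increasing sequence of $u$-coordinates would be bounded too. This would force $s\to0$, contradicting the previous paragraph.

That paragraph also shows that, if an orbit stops within $n$ steps, then nearby orbits stop within $n+1$ steps. The final point is thus a continuous function of the starting point.

Let $Q(k)=k\big(\frac{\sin\varphi}{R-1},\frac{\cos\varphi}{R+1}\big)$, and let $D$ be the reflection $w\mapsto-w$, which commutes with $\Phi$. The point $Q(k)$ has $s=k/C_0$. Hence
$$\Phi(Q(k))=D\,Q(Rk)\qquad(0<k\le1).$$
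The orbits of $Q(1/R)$ and $Q(1)$ therefore have mirror-image final points. By the intermediate value theorem, some $Q(k_*)$ with $k_*\in[1/R,1]$ has a final point $(u_*,0)$, where $u_*>0$.

Extend this orbit backwards by the points $D^iQ(k_*R^{-i})$, $i\ge1$. Finally, divide all points by $u_*$ and replace $H$ by $H(u_*\,\cdot)/u_*^2$. ∎

Items 2 and 3 give $\|P_j\|=O(R^j)$. They also give a constant $c>0$ such that
$$\|v_i-v_j\|\ge cR^j\qquad\text{whenever }i\le0,\ j<0,\ v_i\ne v_j.\tag{12}$$
Indeed, apart from finitely many terms, the norms $k_j$ form a geometric sequence.

In the rest of the proof, limits are taken as $\alpha\to0$ and are uniform in $j$. We regard the $(u,w)$-plane as a subspace of $\mathbb R^3$.

**Step 1: an orbit with prescribed kicks.** Take $\eta$, $\tau$ and the gradient flow trajectory $(u(t),y(t))$ from Lemma C.3 with $m=0$. Put
$$f_0=F+\tfrac12w^2,\qquad\bar x=(u(\tau),y(\tau),0),\qquad\delta=-\alpha\dot u(\tau)>0,\qquad n=\lfloor\tau/\alpha\rfloor.$$
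Choose $J$ such that $\theta\delta/(8R)<\|P_{-J}\|\le\theta\delta/8$. Then $R^{-J}=\Theta(\alpha)$.

Define $g_j=v_j-\delta\hat u$ for $-J\le j<0$, and $g_j=0$ for $0\le j<n$. Consider the recursion
$$x_{j+1}=x_j-\alpha\nabla f_0(x_j)-g_j,\qquad-J\le j<n.\tag{13}$$
The gradient step contracts towards $0$, and $\sum_j\|g_j\|=O(1)$. So bounded initial points give bounded iterates, and
$$x_j=x_{-J}+P_j+O(\alpha J)\qquad(-J\le j\le0).$$
Starting from $x_{-J}=\bar x$, we get $x_0=\bar x+\hat u+o(1)$. Convergence of Euler's scheme then gives $x_n=\bar x+o(1)$.

The map $x_{-J}\mapsto x_n$ has Lipschitz constant at most $(1-\alpha\mu)^n\le e^{-\mu\tau/2}$. Its fixed point is therefore $\bar x+o(1)$. From now on, $(x_j)$ is the corresponding periodic orbit, and $Z_j=(u_j,w_j)$.

For $0\le j\le n$, we have $x_j=(u(j\alpha),y(j\alpha),0)+o(1)$. Put $t_j=u_j-u_n$. Since $\dot u<0$ on $[0,\tau]$, summing the increments in (13) gives
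$$t_j\ge(1-o(1))\delta,\qquad|w_j-w_n|=o(t_j)\qquad(0\le j<n).\tag{14}$$

For $j\le0$, put $E_j=Z_j-Z_{-J}-P_j+P_{-J}$. By the choice of $\delta$, the increment $E_{j+1}-E_j$ is the $(u,w)$-component of $-\alpha(\nabla f_0(x_j)-\nabla f_0(\bar x))$. Its norm is $o(\alpha)+O(\alpha R^j)$. Since $\alpha(j+J)=O(R^j)$, summation gives
$$\|E_j\|=o(R^j).\tag{15}$$

**Step 2: a wall that produces these kicks.** For $-J\le i\le0$, let
$$a_i(Y)=H(P_i)+\langle v_i,Y-P_i\rangle+\frac{\|v_i\|^2}{2C}.$$
Then $a_0=0$, and (1) shows that $a_i\le0$ on $W$. Writing $Y_u$ for the first coordinate of $Y$, define
$$\psi(Y)=\max\Big\{0,\ \max_{-J\le i<0}\Big(a_i(Y)-\delta Y_u+\frac{\delta^2}4\Big)\Big\}.$$
The affine pieces of $\psi$ have slopes $0$ and $g_i$, and $\psi=0$ on $W\cap\{Y_u\ge\delta/4\}$.

Put $Z^\circ=Z_{-J}-P_{-J}+\delta\hat u/C$ and $Y_j=Z_j-Z^\circ-g_j/C$. We claim that $\psi$ is affine with slope $g_j$ near $Y_j$, for every $j$.

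*Case $j<0$.* Here $Y_j=P_j-v_j/C+E_j$. Expanding and applying (1) to $H$, we get
$$\begin{aligned}a_j(Y_j)-a_i(Y_j)&=H(P_j)-H(P_i)-\langle v_i,P_j-P_i\rangle-\frac{\|v_j-v_i\|^2}{2C}+\langle v_j-v_i,E_j\rangle\\&\ge\Delta\|v_j-v_i\|^2-\|E_j\|\,\|v_j-v_i\|\\&\ge\tfrac\Delta2\|v_j-v_i\|^2.\end{aligned}$$
The last inequality follows from (12) and (15). So at $Y_j$, piece $j$ strictly exceeds every nonzero piece of a different slope.

It remains to check that piece $j$ is positive at $Y_j$. Taking $i=0$ gives $a_j(Y_j)\ge\Delta k_j^2/2$. For $j\le j_0$, (3) and (15) give $(Y_j)_u\le\sqrt\Delta\,k_j/2$. The value of the piece is then at least
$$\tfrac12\Delta k_j^2-\tfrac12\delta\sqrt\Delta\,k_j+\tfrac14\delta^2>0.$$
For the finitely many $j$ with $j_0<j<0$, positivity follows from $\delta\to0$.

*Case $j\ge0$.* Here $Y_j=Z_j-Z_n+P_{-J}-\delta\hat u/C$. By (14) and $C>2$,
$$(Y_j)_u\ge t_j-\frac\delta2\ge\frac{t_j}3>\frac\delta4,\qquad|(Y_j)_w|\le o(t_j)+\frac{\theta\delta}8<\theta(Y_j)_u.$$
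So $\psi$ vanishes near $Y_j$. This proves the claim.

**Step 3: conclusion.** Let $S(Z)=\psi_C(Z-Z^\circ)/\alpha$ and $f=f_0+S$.

By (2) and the claim, $\alpha\nabla S=g_j$ near $Z_j$. Hence (13) is a periodic orbit of GD on $f$ with step $\alpha$. It is not constant, so it avoids the minimizer. Near each of its points, the GD map is a $(1-\alpha\mu)$-contraction. The cycle is therefore stable.

The function $S$ is convex and $(C/\alpha)$-smooth. Its gradient lies in the convex hull of $0$ and the vectors $g_j/\alpha$. It follows that $\theta|\partial_wS|\le-\partial_uS\le O(1/\alpha)$.

Moreover, $S$ vanishes on $Z^\circ+(W\cap\{Y_u\ge\delta/4\})$, and $Z^\circ\to(u(\tau),0)$. For small $\alpha$, this set contains $\{|w|\le\theta(u+b)\}$ with $b=|u(\tau)|/2$.

Thus $S$ is a wall. Since $C/\alpha+3\le(2+\varepsilon)/\alpha$ for small $\alpha$, Lemma B.2 completes the proof. ∎

## Appendix E. Proof of Theorem 5.2

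Use the constants of Appendix B with $\varepsilon=1$. It suffices to show that every sequence of parameters with $h\to0$ has a subsequence along which suitable functions exist with smoothness $O(h^{-2})$. Otherwise, a sequence of counterexamples with $h\le1/k$ and $C_1=k$ would give a contradiction. We may thus assume that
$$m=\frac{\alpha}{(1-\beta)^2}\to m_*\in[0,\infty].$$
The constants below may depend on $m_*$.

In each case we construct an $n$-periodic orbit of HB on a base function, with an extra gradient $-G\hat u$ applied at index $0$. It will satisfy
$$0<G=O(1/h),\qquad\lim u_0<0,\qquad u_j\ge u_0+ch\quad(0<j<n)\tag{16}$$
for some $c>0$.

**Case $0<m_*\le1/4$.** Take $F$ and $\tau$ from Lemma C.3 for $m_*$. Put $n=\lfloor\tau/h\rfloor$ and $G=1/h$. In (8), the extra gradient adds $\hat u$ to $z$ once per period.

By Lemma C.1, the period map is a contraction, with a factor bounded away from $1$. Recursion (8) is a consistent one-step scheme for the Lipschitz system (9). As in Appendix D, its periodic orbit therefore converges to that of Lemma C.3.

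The difference quotients $(x_{j+1}-x_j)/h=(z_{j+1}-x_j)/m$ converge uniformly to $\dot x$ as well. The second item of Lemma C.3 now gives (16).

**Case $m_*=0$.** Make the same choices, using Lemma C.3 with $m=0$. Bounded initial states give bounded iterates, by Lemma C.1.

Away from the kick, the lag $e_j=z_j-x_j$ satisfies $e_{j+1}=\beta(e_j-h\nabla F(x_j))$. Hence $\|e_j\|=O(\beta^j+m)$, and $\sum_{j<n}h\|e_j\|=O(m)$. So $z_j$ follows Euler's scheme for the gradient flow, up to a total error $o(1)$.

Since $\beta^j\le e^{-jh/m}$, we also have $e_n\to0$. The contraction argument then gives, on the periodic orbit,
$$x_0\to x(\tau),\qquad z_j=x(jh)+o(1)\quad(1\le j\le n).$$

For $1\le j\le n/2$, the $u$-coordinate of $z_j$ exceeds $u_0$ by a constant $c>0$. By (8) and induction, $u_j-u_0\ge c(1-\beta)\ge ch$.

For $n/2\le j<n$, we use the formula
$$\frac{x_{j+1}-x_j}h=\beta^j\,\frac{x_1-x_0}h-(1-\beta)\sum_{i=1}^j\beta^{j-i}\nabla F(x_i).$$
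The first term is $O(e^{-\tau/(3m)}/m)=o(1)$. The weights in the sum concentrate on indices with $(j-i)h=o(1)$. The right side is therefore $\dot x(jh)+o(1)$. Since $\dot u<0$ and $u_n=u_0$, (16) follows.

**Case $m_*>1/4$.** Take the base function $u^2/2$. Eventually $h\le\sqrt\alpha\le2h$. With time step $\sqrt\alpha$, HB is a consistent scheme for
$$\ddot u+\zeta\dot u+u=0,\qquad\zeta=m_*^{-1/2}\in[0,2).$$
This equation has the solution $v(t)=e^{-\zeta t/2}\sin\omega t$, where $\omega=\sqrt{1-\zeta^2/4}$.

For a small $b>0$, choose $t_0<0$ near $0$ and $t_1>\pi/\omega$ near $\pi/\omega$ such that $v(t_0)=v(t_1)=-b$. Then $v>-b$ on $(t_0,t_1)$, and $\dot v(t_0)>0>\dot v(t_1)$. Since $\sin\omega(t_1-t_0)\ne0$, this boundary value problem has a unique solution.

Put $n=\lfloor(t_1-t_0)/\sqrt\alpha\rfloor$. The two fundamental solutions of the linear HB recursion converge, together with their difference quotients, to those of the differential equation. So the recursion has a solution with $u_0=u_n=-b$ that converges to $v$ in the same sense.

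Extend this solution periodically. The extra gradient needed at index $0$ is given by
$$\alpha G=(u_1-u_0)+\beta(u_{n-1}-u_0)+\alpha u_0.$$
The right side is positive and of order $\sqrt\alpha$. Thus (16) holds.

**Adding the wall.** In all three cases, let $S$ be the convex function of $u$ that vanishes for $u\ge u_0+2ch/3$, has derivative $-G$ for $u\le u_0+ch/3$, and has an affine derivative in between. By (16), $S$ is a wall with smoothness $O(h^{-2})$. Its gradient is the prescribed one, and is constant near each point of the orbit.

In the first two cases, take $f=F+\frac12w^2+S$. Lemma B.2 gives $r(f;1,0)\le\rho$. The proof of Lemma C.1 applies equally to $F+\frac12w^2$, so the cycle is stable.

In the third case, take $f=\frac12\|x\|^2+S$ on $\mathbb R^3$. GD with step $1$ reaches $0$ in two iterations. Near the orbit, HB is affine with spectral radius $\sqrt\beta<1$, so this cycle is stable too. ∎
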